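\documentclass[a4paper,11pt,DIV=10]{scrartcl}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\R}{\mathds{R}}
\newcommand{\E}{\mathds{E}}
\newcommand{\Prob}{\mathds{P}}
\newcommand{\id}{\mathds{1}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal dimensionality reduction of SDPs in every Schatten norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the matrices of a semidefinite program (SDP) can be compressed by a random linear map that is chosen independently of the program. Bluhm and Stilck Fran\c{c}a showed that dimension $\OO(\epsilon^{-2}\log k)$, with $k$ the total rank of the data and of a solution, suffices for an error of $\epsilon$ relative to the Schatten $1$-norms of these matrices. We obtain the same guarantee with a completely positive map in dimension $\OO(\epsilon^{-3/2}\sqrt{\log m})$, where $m$ is the number of constraints. After a shift by a multiple of the identity, the data may be measured in the Schatten $p$-norm, $1\le p\le2$, and the dimension becomes $\OO(\epsilon^{-1-p/2}\sqrt{\log m})$. We prove that both bounds are optimal up to constant factors when the program is large compared with $1/\epsilon$, and we extend the upper and lower bounds to all $p\in[1,\infty]$.

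\medskip
\noindent\textbf{Keywords:} semidefinite programming; sketching; positive maps; Schatten norms; lower bounds.

\noindent\textbf{MSC Subjects:} \emph{Main:} 90C22 \emph{Secondary:} 15B48, 60B20, 68W20
\end{abstract}

\tableofcontents

\section{Introduction}

Semidefinite programs (SDPs) are a basic tool in combinatorial optimization, control and quantum information. They can be solved to high accuracy in polynomial time under mild assumptions, but time and memory grow quickly with the dimension $D$ of the matrix variable. One would therefore like to replace an SDP by a smaller one, which can be passed to any solver.

Bluhm and Stilck Fran\c{c}a \cite{BF19} gave such a reduction. They replace each data matrix $B$ by $SBS^T$, where $S$ is a Johnson--Lindenstrauss transform (JLT) with $d=\OO(\epsilon^{-2}\log(k/\delta))$ rows. Here $\delta$ is the failure probability and $k$ is the sum of the ranks of the data matrices and of an optimal point. If this point has trace at most $\eta$, the reduction perturbs the constraint or objective given by $B$ by $\OO(\epsilon\eta\norm{B}_1)$ \cite[Theorems 5.3 and 5.5]{BF19}. Stark and Harrow \cite{SH16} had used the same map to compress positive semidefinite factorizations. The result raises two questions: whether the Johnson--Lindenstrauss dimension is necessary, and whether the Schatten $1$-norm can be replaced by a smaller norm.

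In this work, we answer both. Our sketch cuts $SBS^T$ into blocks and adds up the diagonal ones. With suitable block sizes, it has the guarantees of \cite{BF19} in dimension
\[
d=\OO\big(\epsilon^{-3/2}\sqrt{\log(m/\delta)}\big),
\]
where $m$ is the number of constraints. The map is still positive, so it also yields certificates of infeasibility for linear matrix inequalities (LMIs) and feasible points for packing problems.

If we also subtract the expectation of the sketch, which is a multiple of the identity, the error becomes $\OO(\epsilon\eta\norm{B}_p)$ for any chosen $p\in[1,2]$. For constant $\delta$, the required dimension is
\[
d=\OO\big(\epsilon^{-1-p/2}\sqrt{\log m}\big).
\]
In particular, SDPs with data of bounded Hilbert--Schmidt norm and a solution of bounded trace can be reduced to a dimension that does not depend on $D$. Such data may have Schatten $1$-norm $\sqrt D$, in which case the bound of \cite{BF19} gives no compression.

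We prove that the first bound is optimal among all positive maps, and that the second is optimal among all linear maps with the same guarantee. In fact, we find the optimal dimension for both classes of maps and all $p\in[1,\infty]$, up to an absolute constant. It is independent of $D$ precisely for $p=1$ in the first class and for $p\le2$ in the second. The lower bounds hold for constant $\delta$, $m\ge\epsilon^{-5}$ and $D\ge\epsilon^{-2}\log m$. They concern reductions to a smaller SDP, and not arbitrary algorithms applied to a sketch.

Two ideas in the construction come from earlier work. Winter \cite{Win04} built quantum identification codes from a random isometry followed by a partial trace, and decoded them with support projections. We use the Gaussian version of this pair. His Proposition~17, applied after a JLT, leads to a dimension of order $\epsilon^{-3}\sqrt{\log(1/\epsilon)\log k}$, so the square root of the logarithm originates there; see also \cite{MW21} for the special case of the equality function. Swartworth and Woodruff \cite{SW23} showed that a trace shift allows one to estimate the eigenvalues of a single matrix $B$ up to $\epsilon\norm{B}_2$ from a Gaussian conjugation of dimension $\OO(\epsilon^{-2})$. We use this shift and their splitting of the spectrum into large and small eigenvalues. Our contribution is a sharp analysis of the combined map for constrained problems, together with the matching lower bounds.

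Gaussian conjugation of traceless matrices is also studied in \cite[Section 6]{HRS21}, and \cite{LPV21} reduces the number of constraints of an SDP instead of its dimension. Sparse conjugations of SDPs are considered in \cite{GPST24}, whose Lemma~7 states an error bound in terms of $\norm{B}_2$ without a shift. Theorem~\ref{thm:lower} below shows that for a positive map such a bound requires $d=\Omega(\sqrt D)$.

Section~\ref{sec:prelim} introduces the sketches and the probabilistic tools. Section~\ref{sec:hs} contains the estimates for scalar products and eigenvalues. They are applied to LMIs in Section~\ref{sec:lmi} and to the value of SDPs in Section~\ref{sec:value}, where the main result is Theorem~\ref{thm:main}. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:complexity} discusses running time and storage.

\section{Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$. We write $\M_{d,D}$ for the real $d\times D$ matrices, $\M_D^\sym$ for the symmetric $D\times D$ matrices and $X\ge0$ if $X$ is positive semidefinite. The Schatten $p$-norm is $\norm{\cdot}_p$, the Euclidean norm of a vector is $\norm{\cdot}$, and $P_V$ is the orthogonal projection onto a subspace $V$. We put
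\[
\lambda_+(B)=\max\{\lambda_{\max}(B),0\}=\max\{\Tr(BX):X\ge0,\ \Tr X\le1\}.
\]
The adjoint of a linear map $\Psi:\M_D^\sym\to\M_d^\sym$ with respect to the Hilbert--Schmidt product is $\Psi^*$. If $\Psi$ is positive, that is, if it preserves positive semidefiniteness, then so is $\Psi^*$. Throughout, $p\in[1,\infty]$ and $\epsilon,\delta\in(0,1)$. Logarithms are natural, and constants are not optimized.

\begin{defi}[Block sketches]
Let $r\le d$ be positive integers, let $\rho=r/d$, and let $G_1,\dots,G_r\in\M_{d,D}$ have independent standard Gaussian entries. The positive and the centered block sketch are
\[
\Phi_+(B)=\frac1d\sum_{a=1}^rG_aBG_a^T,\qquad \Phi_0(B)=\Phi_+(B)-\rho\Tr(B)\id .
\]
\end{defi}

For $r=1$, the map $\Phi_+$ is the Gaussian sketch of \cite{BF19}.

We use the following standard facts \cite{BLM13,Ver18}. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell t$ with probability at most $\e^{-t^2/2}$. If the increments of one centered Gaussian process have variances at most those of another, the same order holds for the expected suprema (Sudakov--Fernique inequality). A standard Gaussian $n\times q$ matrix has expected operator norm at most $\sqrt n+\sqrt q$. The unit sphere of $\R^d$ has a $\zeta$-net of size at most $(1+2/\zeta)^d$. For $\zeta=1/4$ this is a set $\mathcal N$ with
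\begin{equation}\label{eq:net}
|\mathcal N|\le9^d,\qquad \norm{M}_\infty\le2\max_{z\in\mathcal N}|z^TMz|\quad\text{for all }M\in\M_d^\sym.
\end{equation}

A random variable $\xi$ will be called $(a,b)$-subgamma if $\log\E\,\e^{s\xi}\le s^2a^2/(1-2b|s|)$ whenever $2b|s|<1$.

\begin{lem}\label{lem:subgamma}
\begin{enumerate}
\item[(i)] If $\xi$ is $(a,b)$-subgamma and $t>0$, then each of $\xi$ and $-\xi$ exceeds $2a\sqrt t+2bt$ with probability at most $\e^{-t}$.
\item[(ii)] A convex combination of $(a,b)$-subgamma variables is $(a,b)$-subgamma, whether or not they are independent.
\item[(iii)] If $C$ is symmetric and $g_1,\dots,g_n$ are independent standard Gaussian vectors, then $\sum_{j=1}^n(g_j^TCg_j-\Tr C)$ is $(\sqrt n\norm{C}_2,\norm{C}_\infty)$-subgamma.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is the Chernoff bound in \cite[Section 2.4]{BLM13}, and (ii) follows from the convexity of the exponential. For (iii), diagonalize $C$ and use that a standard Gaussian variable $g$ satisfies $\log\E\,\e^{u(g^2-1)}=-u-\frac12\log(1-2u)\le u^2/(1-2|u|)$ for $|u|<1/2$.
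\end{proof}

We consider SDPs in the same form as \cite{BF19}.

\begin{defi}[Original SDP]\label{def:sdp}
The SDP with data $A,B_1,\dots,B_m\in\M_D^\sym$ and $\gamma\in\R^m$ is
\begin{align*}
\mathrm{maximize}\qquad&\Tr(AX)\\
\mathrm{subject~to}\qquad&\Tr(B_iX)\le\gamma_i,\qquad i\in[m],\\
&X\ge0.
\end{align*}
Its value is denoted by $\alpha$.
\end{defi}

The dual problem is to minimize $\ip{y}{\gamma}$ over all $y\in\R^m_+$ with $\sum_iy_iB_i\ge A$. An infeasible maximization problem has value $-\infty$.

\section{Sketching the Hilbert--Schmidt product with block maps}\label{sec:hs}

To sketch an SDP, we have to apply a linear map to the data. A feasible point, on the other hand, only needs to have some counterpart in the smaller space, and this counterpart may depend on it nonlinearly. As in \cite{Win04}, we take support projections. The error is then a sum of two Gaussian quadratic forms.

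\begin{lem}\label{lem:hs}
For every $X\ge0$ there is a random $Y\ge0$ in $\M_d^\sym$ with $\Tr Y=\Tr X$ and the following property. For each $B\in\M_D^\sym$ and $0<t\le rd$, with probability at least $1-4\e^{-t}$,
\begin{equation}\label{eq:hs}
\big|\Tr(\Phi_0(B)Y)-(1-\rho)\Tr(BX)\big|\le\sqrt{\frac{t}{rd}}\,\big(8\norm{B}_\infty+2\sqrt\rho\,\norm{B}_2\big)\Tr X .
\end{equation}
\end{lem}
\begin{proof}
For a unit vector $x$, let $\Pi_x$ be the orthogonal projection onto the span of $G_1x,\dots,G_rx$. It has rank $r$ almost surely. Put $Q=\id-xx^T$ and write $B=B'+B''$ with
\[
B'=xx^TB+QBxx^T,\qquad B''=QBQ .
\]
Then $\Tr B'=x^TBx$ and $\norm{B'}_\infty\le\norm{B'}_2\le\sqrt2\norm{B}_\infty$. Since $\Pi_xG_ax=G_ax$, we have
\[
\sum_a\Tr(G_aB'G_a^T\Pi_x)=\sum_a\Tr(G_aB'G_a^T)=rd\,x^TBx+\xi'_x .
\]
By Lemma~\ref{lem:subgamma}(iii), applied to the $rd$ rows of the $G_a$, the variable $\xi'_x$ is $(\sqrt{2rd}\norm{B}_\infty,\sqrt2\norm{B}_\infty)$-subgamma.

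The matrices $G_aQ$ are independent of the vectors $G_ax$. Condition on these vectors and choose an orthonormal basis $z_1,\dots,z_r$ of their span. The $r^2$ vectors $QG_a^Tz_l$ are then independent standard Gaussian vectors in the range of $Q$. Hence
\[
\sum_a\Tr(G_aB''G_a^T\Pi_x)=r^2(\Tr B-x^TBx)+\xi''_x,
\]
where $\xi''_x$ is $(r\norm{B}_2,\norm{B}_\infty)$-subgamma conditionally, and thus also unconditionally. Adding the two identities gives
\[
\frac1r\Tr(\Phi_0(B)\Pi_x)=(1-\rho)\,x^TBx+\frac{\xi'_x+\xi''_x}{rd}.
\]

By homogeneity we may assume $\Tr X=1$. Take a spectral decomposition $X=\sum_j\pi_jx_jx_j^T$ and set $Y=\frac1r\sum_j\pi_j\Pi_{x_j}$. By Lemma~\ref{lem:subgamma}(ii), the averages $\sum_j\pi_j\xi'_{x_j}$ and $\sum_j\pi_j\xi''_{x_j}$ are subgamma with the parameters found above. Let $\theta=\sqrt{t/(rd)}\le1$. By Lemma~\ref{lem:subgamma}(i), with probability at least $1-4\e^{-t}$ the left-hand side of \eqref{eq:hs} is at most
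\[
2\sqrt2(\theta+\theta^2)\norm{B}_\infty+2\theta\sqrt\rho\,\norm{B}_2+2\theta^2\norm{B}_\infty .
\]
The claim follows from $4\sqrt2+2<8$.
\end{proof}

Thus the product $rd$ plays the role of the Johnson--Lindenstrauss dimension, and the ratio $r/d$ controls the bias. Up to constants, the largest ratios we can afford for $\Phi_+$ and $\Phi_0$ will be
\begin{equation}\label{eq:kappa}
\kappa_+=\epsilon D^{1/p-1},\qquad
\kappa_0=\begin{cases}\epsilon^p,&1\le p\le2,\\ \epsilon^2D^{2/p-1},&2\le p\le\infty.\end{cases}
\end{equation}

\begin{defi}[Admissible sketch]
Let $L=\log(4(m+1)/\delta)$. Put $\beta=\kappa_+/4$ for $\Phi_+$ and $\beta=\kappa_0/1600$ for $\Phi_0$. The sketch is admissible if $rd\ge256\,\epsilon^{-2}L$ and $r/d\le\beta$.
\end{defi}

The choice $r=\lceil16\sqrt{\beta L}/\epsilon\rceil$, $d=\lceil r/\beta\rceil$ is admissible. With $\kappa=\kappa_+$ or $\kappa=\kappa_0$, respectively, it gives
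\begin{equation}\label{eq:dim}
d=\OO(\Delta(\kappa,L)),\qquad\text{where}\quad\Delta(\kappa,L)=\frac1\kappa+\frac1\epsilon\sqrt{\frac L\kappa}.
\end{equation}
For $\Phi_+$ and $p=1$ we get $d\le37\epsilon^{-3/2}\sqrt L$. For $\Phi_0$ and $p\le2$ we get $d=\OO(\epsilon^{-1-p/2}\sqrt L)$.

\begin{prop}\label{prop:hs}
Let $\Phi\in\{\Phi_+,\Phi_0\}$ be admissible, $B_0,\dots,B_m\in\M_D^\sym$ and $X\ge0$. With probability at least $1-\delta$, there is $Y\ge0$ with $\Tr Y=\Tr X$ and
\[
|\Tr(\Phi(B_i)Y)-\Tr(B_iX)|\le\epsilon\norm{B_i}_p\Tr X,\qquad i=0,\dots,m.
\]
\end{prop}
\begin{proof}
We have $\sqrt\rho\norm{B}_2\le\norm{B}_p$ for all $B$. This is clear for $p\le2$, and for $p\ge2$ it follows from $\rho\le D^{2/p-1}$ and H\"older's inequality. Apply Lemma~\ref{lem:hs} with $t=L$ to each $B=B_i$ and take a union bound. The right-hand side of \eqref{eq:hs} is at most $\frac58\epsilon\norm{B}_p\Tr X$. For $\Phi_0$, the remaining error is $\rho|\Tr(BX)|\le\frac14\epsilon\norm{B}_p\Tr X$. For $\Phi_+$, it is
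\[
\rho\,\big|\Tr\big(B(\Tr(X)\id-X)\big)\big|\le\rho\norm{B}_1\Tr X\le\rho D^{1-1/p}\norm{B}_p\Tr X\le\tfrac14\epsilon\norm{B}_p\Tr X.\qedhere
\]
\end{proof}

The centered sketch is not a positive map. The next lemma will serve as a substitute for positivity.

\begin{lem}\label{lem:spectrum}
Let $\Phi_0$ be admissible and $B\in\M_D^\sym$. With probability at least $1-2\e^{-d/200}$,
\[
\lambda_+(\Phi_0(B))\le2\lambda_+(B)+\epsilon\norm{B}_p .
\]
If $p\ge2$, then $\lambda_+(\Phi_0(B))\le\lambda_+(B)+\epsilon\norm{B}_p$ with probability at least $1-2\e^{-\epsilon^2d/200}$.
\end{lem}
\begin{proof}
Assume $\norm{B}_p=1$, and put $\lambda=\lambda_+(B)\le1$ and $\tau=\epsilon/40$. Write $B=H-H'+T$, where $H$, $-H'$ and $T$ are the spectral parts of $B$ with eigenvalues above $\tau$, below $-\tau$ and in $[-\tau,\tau]$. We claim that
\begin{equation}\label{eq:split}
\rho\Tr(H+H')\le\tau,\qquad\rho\norm{T}_2^2\le\tau^2 .
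\end{equation}
For $p\le2$ this follows from $\rho\le\tau^p$, $\Tr(H+H')\le\tau^{1-p}$ and $\norm{T}_2^2\le\tau^{2-p}$. For $p\ge2$ it follows from $\rho\norm{B}_2^2\le\tau^2$ and $\Tr(H+H')\le\norm{B}_2^2/\tau$. As $\Phi_+(H')\ge0$, we obtain
\begin{equation}\label{eq:three}
\Phi_0(B)\le\Phi_+(H)+\tau\id+\Phi_0(T).
\end{equation}

For a unit vector $z$, the variable $d\,z^T\Phi_0(T)z$ is $(\sqrt r\norm{T}_2,\tau)$-subgamma. Lemma~\ref{lem:subgamma}(i) with $t=4d$ gives $|z^T\Phi_0(T)z|\le4\sqrt\rho\norm{T}_2+8\tau\le12\tau$, except with probability $2\e^{-4d}$. By \eqref{eq:net}, $\norm{\Phi_0(T)}_\infty\le24\tau$ except with probability $2\cdot9^d\e^{-4d}\le\e^{-d}$.

Next, $\norm{\Phi_+(H)}_\infty=\norm{GC^{1/2}}_\infty^2/d$, where $G=(G_1\ \cdots\ G_r)$ and $C=\id_r\otimes H$. Let $g\in\R^d$ and $h\in\R^{rD}$ be independent standard Gaussian vectors. We make the usual comparison of Chevet and Gordon between the processes
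\[
z^TGv\qquad\text{and}\qquad\norm{v}\ip gz+\ip hv,
\]
indexed by unit vectors $z$ and by $v$ in the image of the unit ball under $C^{1/2}$. The increments of the first have variance $\norm{v-v'}^2+\ip v{v'}\norm{z-z'}^2$. This is at most
\[
\norm{v-v'}^2+\norm v\norm{v'}\norm{z-z'}^2+(\norm v-\norm{v'})^2,
\]
which is the variance of the increments of the second. The supremum of the second process equals $\sup_{\norm x\le1}\norm{C^{1/2}(\norm gx+h)}$, so its square is at most $\lambda\norm g^2+2\norm g\norm{Ch}+h^TCh$. The inequalities of Sudakov--Fernique and Jensen give
\[
\E\norm{GC^{1/2}}_\infty\le\sqrt{d\Lambda},\qquad\Lambda=\lambda+2\sqrt\rho\,\norm H_2+\rho\Tr H .
\]
This norm is a $\sqrt\lambda$-Lipschitz function of $G$. Hence, for $\zeta>0$, we have $\norm{\Phi_+(H)}_\infty\le(1+\zeta)^2\Lambda$ except with probability $\e^{-\zeta^2d/2}$. By \eqref{eq:three},
\[
\lambda_+(\Phi_0(B))\le(1+\zeta)^2\Lambda+25\tau
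\]
with probability at least $1-\e^{-d}-\e^{-\zeta^2d/2}$.

By \eqref{eq:split}, $2\sqrt\rho\norm H_2\le2\sqrt{\lambda\rho\Tr H}\le\lambda/2+2\tau$, so $\Lambda\le\frac32\lambda+3\tau$. With $\zeta=1/10$, the bound is at most $2\lambda+29\tau\le2\lambda+\epsilon$. If $p\ge2$, then $\sqrt\rho\norm H_2\le\tau$ and $\Lambda\le\lambda+3\tau$. With $\zeta=\epsilon/10$, the bound is then at most $\lambda+0.21\epsilon+29\tau\le\lambda+\epsilon$.
\end{proof}

Admissibility forces $d\ge1600/\kappa_0$, so both failure probabilities are below $10^{-3}$. They can be lowered further by increasing $d$, which preserves admissibility.

\section{Sketching the feasibility of linear matrix inequalities}\label{sec:lmi}

As a first application, consider the LMI $\sum_ic_iB_i-A\ge0$ in the variable $c\in\R^m_+$. By positivity, each of its solutions also satisfies
\begin{equation}\label{eq:lmi}
\sum_{i=1}^mc_i\Phi_+(B_i)-\Phi_+(A)\ge0 .
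\end{equation}
Infeasibility of \eqref{eq:lmi} therefore proves infeasibility of the original LMI. The converse holds with high probability if there is a separating hyperplane with margin $\epsilon$.

\begin{thm}
Suppose that some $X\ge0$ with $\Tr X=1$ satisfies $\Tr(AX)>\epsilon\norm A_p$ and $\Tr(B_iX)\le-\epsilon\norm{B_i}_p$ for all $i\in[m]$. If $\Phi_+$ is admissible, then with probability at least $1-\delta$ no $c\in\R_+^m$ satisfies \eqref{eq:lmi}.
\end{thm}
\begin{proof}
Proposition~\ref{prop:hs} with $B_0=A$ gives $Y\ge0$ such that $\Tr(\Phi_+(A)Y)>0$ and $\Tr(\Phi_+(B_i)Y)\le0$ for $i\in[m]$. The left-hand side of \eqref{eq:lmi} thus has negative scalar product with $Y$ for every $c\in\R^m_+$.
\end{proof}

For $p=1$, this lowers the dimension in \cite[Theorem 4.2]{BF19} to $\OO(\epsilon^{-3/2}\sqrt{L})$.

\section{Approximating the value of semidefinite programs with block sketches}\label{sec:value}

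We now turn to the value of an SDP. As in \cite{BF19}, we compare the sketched problem with the original one and with a relaxation of it. We also keep track of the trace of the solutions.

\begin{defi}[Sketched and relaxed SDP]\label{def:sketched}
Let $\Psi:\M_D^\sym\to\M_d^\sym$ be linear, $\mu\ge0$ and $R\in(0,\infty]$. We denote by $\alpha_\Psi(\mu,R)$ the value of the sketched SDP
\begin{align*}
\mathrm{maximize}\qquad&\Tr(\Psi(A)Y)\\
\mathrm{subject~to}\qquad&\Tr(\Psi(B_i)Y)\le\gamma_i+\mu\norm{B_i}_p,\qquad i\in[m],\\
&\Tr Y\le R,\quad Y\ge0.
\end{align*}
When $\Psi$ is the identity map, we call this problem the relaxed SDP and denote its value by $\alpha(\mu,R)$.
\end{defi}

If the original SDP has an optimal point of trace at most $\eta$, then $\alpha(0,\eta)=\alpha$. The following is our main result.

\begin{thm}\label{thm:main}
Let $\eta>0$ and suppose that the original SDP has a feasible point of trace at most $\eta$.
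\begin{enumerate}
\item[(a)] If $\Psi=\Phi_+$ is admissible, then with probability at least $1-\delta$
\begin{equation}\label{eq:maina}
\alpha(0,\eta)-\epsilon\eta\norm A_p\le\alpha_\Psi(\epsilon\eta,\infty)\le\alpha(\epsilon\eta,\infty).
\end{equation}
For $p=1$, one can take $d=\OO(\epsilon^{-3/2}\sqrt{\log(2m/\delta)})$.
\item[(b)] If $\Psi=\Phi_0$ is admissible, then with probability at least $1-\delta-2\e^{-d/200}$
\begin{equation}\label{eq:mainb}
\alpha(0,\eta)-\epsilon\eta\norm A_p\le\alpha_\Psi(\epsilon\eta,\eta)\le\alpha(2\epsilon\eta,2\eta)+\epsilon\eta\norm A_p .
\end{equation}
For $1\le p\le2$, one can take $d=\OO(\epsilon^{-1-p/2}\sqrt{\log(2m/\delta)})$. For $p\ge2$, the same inequalities hold with $\alpha(2\epsilon\eta,\eta)$ on the right, with probability at least $1-\delta-2\e^{-\epsilon^2d/200}$.
\end{enumerate}
For general $p$, the dimensions are given by \eqref{eq:kappa} and \eqref{eq:dim}.
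\end{thm}
\begin{proof}
By compactness, $\alpha(0,\eta)$ is attained at some $X^*$. Apply Proposition~\ref{prop:hs} to $X^*$ with $B_0=A$. The resulting $Y$ has trace at most $\eta$, is feasible for the sketched SDP, and has objective value at least $\alpha(0,\eta)-\epsilon\eta\norm A_p$. This proves the lower bounds in (a) and (b).

In (a), if $Y$ is feasible for the sketched SDP, then $\Phi_+^*(Y)\ge0$ is feasible for the relaxed SDP and has the same objective value. This proves the upper bound, which holds for every realization of the sketch.

For the upper bound in (b), let $R=2\eta$. Constraints with $B_i=0$ are vacuous, and $X^*$ satisfies $\Tr(B_iX^*)<\gamma_i+2\epsilon\eta\norm{B_i}_p$ for all others. Lagrange duality on the convex set $\{X\ge0:\Tr X\le R\}$ therefore gives $y\in\R_+^m$ with
\[
\alpha(2\epsilon\eta,R)=R\lambda_+(B)+\sum_iy_i\big(\gamma_i+2\epsilon\eta\norm{B_i}_p\big),\qquad B=A-\sum_iy_iB_i .
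\]
The matrix $B$ does not depend on the sketch, so Lemma~\ref{lem:spectrum} applies to it. On the event of that lemma, every feasible $Y$ satisfies
\begin{align*}
\Tr(\Phi_0(A)Y)&=\Tr(\Phi_0(B)Y)+\sum_iy_i\Tr(\Phi_0(B_i)Y)\\
&\le R\lambda_+(B)+\epsilon\eta\norm B_p+\sum_iy_i\big(\gamma_i+\epsilon\eta\norm{B_i}_p\big)\\
&\le\alpha(2\epsilon\eta,R)+\epsilon\eta\norm A_p,
\end{align*}
where the last step is the triangle inequality for $\norm B_p$. For $p\ge2$, repeat the argument with $R=\eta$ and the second assertion of Lemma~\ref{lem:spectrum}.
\end{proof}

For $p=1$, inequality \eqref{eq:maina} is the guarantee of \cite[Section 5]{BF19}, with $\epsilon$ in place of $3\epsilon$. As in that paper, a dual solution turns it into an additive error bound.

\begin{cor}
Suppose that the original SDP has an optimal point of trace at most $\eta$ and that the dual has a feasible point $y^*$ with $\ip{y^*}\gamma=\alpha$. Whenever \eqref{eq:maina} or \eqref{eq:mainb} holds, the value of the sketched SDP differs from $\alpha$ by at most
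\[
\epsilon\eta\Big(\norm A_p+2\sum_{i=1}^my_i^*\norm{B_i}_p\Big).
\]
\end{cor}
\begin{proof}
We have $\alpha(0,\eta)=\alpha$, and $\alpha(\mu,R)\le\alpha+\mu\sum_iy_i^*\norm{B_i}_p$ by weak duality.
\end{proof}

The positive sketch also produces solutions, as in \cite[Theorem 5.7]{BF19}. Suppose that all $\gamma_i=1$, as for packing problems, and put $\nu=\epsilon\eta\max_i\norm{B_i}_p$. Then every feasible $Y$ in (a) gives the feasible point $\Phi_+^*(Y)/(1+\nu)$ of the original SDP, whose objective value is that of $Y$ divided by $1+\nu$. For the centered sketch, we only claim an approximation of the value.

\section{Limits of positive and linear sketches}\label{sec:lower}

In this section, we show that the dimensions in Theorem~\ref{thm:main} cannot be improved. The distribution of the map below may depend on $D$, $m$, $\epsilon$ and $p$, but not on the SDP.

\begin{thm}\label{thm:lower}
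There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $m\ge\epsilon^{-5}$ and $D\ge\epsilon^{-2}\log m$, and let $\Psi:\M_D^\sym\to\M_d^\sym$ be a random linear map. Consider the SDPs with $m$ constraints that have a feasible point of trace at most $\eta=1$.
\begin{enumerate}
\item[(a)] If $\Psi$ is positive and each such SDP satisfies $\alpha_\Psi(\epsilon,\infty)>-\infty$ with probability at least $9/10$, then $d\ge c\min\{D,\Delta(\kappa_+,\log m)\}$.
\item[(b)] If each such SDP satisfies \eqref{eq:mainb} with probability at least $9/10$, then $d\ge c\min\{D,\Delta(\kappa_0,\log m)\}$.
\end{enumerate}
\end{thm}

Up to a constant factor, both bounds are attained by the identity map or by Theorem~\ref{thm:main} with $\delta=1/20$. In particular, the optimal dimension is $\Theta(\epsilon^{-3/2}\sqrt{\log m})$ in (a) for $p=1$, and $\Theta(\epsilon^{-1-p/2}\sqrt{\log m})$ in (b) for $p\le2$.

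We prove both parts with one random SDP, drawn independently of $\Psi$. By taking $\epsilon_0$ small, we may assume that $m$ and $D/\log m$ exceed any absolute constant. Let $\kappa=\kappa_+$ in case (a) and $\kappa=\kappa_0$ in case (b), and put
\[
\sigma=\max\{\kappa,1/D\}\le\epsilon,\qquad q=\lfloor D/2\rfloor\ge D/3 .
\]
In case (a), let $n=1$. In case (b), let $n=\lfloor\epsilon^{-p}\rfloor$ if $p\le2$ and $n=q$ otherwise. Then $n\le q$. Let $e_1,\dots,e_D$ be the standard basis and let $F$ be the span of $e_{q+1},\dots,e_{2q}$. For $l\in[n]$ and $v\in F$ put
\[
C_l(v)=e_lv^T+ve_l^T,\qquad\text{so that}\quad\norm{C_l(v)}_p\le2\norm v .
\]

Choose, independently, a uniform $j\in[n]$ and standard Gaussian vectors $g,b_1,\dots,b_{m-3}$ in $F$. Let $u=g/\norm g$ and $X_0=\frac12(e_j+u)(e_j+u)^T$. Our SDP has objective $0$ and constraint matrices
\[
C_j(b_1),\ \dots,\ C_j(b_{m-3}),\quad-C_j(u),\quad e_je_j^T,\quad\id .
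\]
The right-hand sides are chosen so that $X_0$, which has trace $1$, satisfies every constraint with equality. Below, a feasible point means a feasible point $Y$ of the sketched SDP with $\mu=\epsilon$, where $R=\infty$ in case (a) and $R=1$ in case (b). By assumption, one exists with probability at least $9/10$.

To a feasible point we associate $Z=\Psi^*(Y)$ and $w=2P_FZe_j$. For $v\in F$ we have $\Tr(C_j(v)Z)=\ip wv$ and $\Tr(C_j(v)X_0)=\ip uv$. The constraints therefore imply
\begin{gather}
\ip{w-u}{b_i}\le2\epsilon\norm{b_i}\quad(i\le m-3),\qquad\ip wu\ge1-2\epsilon,\label{eq:w}\\
e_j^TZe_j\le1,\qquad\Tr Z\le1+\epsilon D^{1/p}.\label{eq:Z}
\end{gather}
The first lemma says that the random constraints force $w$ to be short.

\begin{lem}\label{lem:short}
If $d\le\epsilon^{-2}\log m$, then with probability at least $0.99$ every feasible point satisfies $\norm w\le18\epsilon\sqrt{q/\log m}$.
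\end{lem}
\begin{proof}
Condition on $\Psi$, $j$ and $g$. As $w$ is linear in $Y$, all vectors $w-u$ lie in a fixed subspace $E\subseteq F$ of dimension at most $d^2+1\le m^{4/5}\log^2m+1\le m^{5/6}$. Take a $1/m$-net of the unit sphere of $E$ with at most $(3m)^{m^{5/6}}$ points, and let $s=\frac14\sqrt{\log m}$. For large $m$, a standard Gaussian variable exceeds $s+1$ with probability at least $m^{-1/10}$. The probability that some point $v$ of the net has $\max_i\ip v{b_i}\le s+1$ is thus at most
\[
(3m)^{m^{5/6}}\exp\big(-(m-3)m^{-1/10}\big).
\]
By Markov's inequality, $\max_i\norm{P_Eb_i}\le m$ except with probability $m^{-1/6}$. By Gaussian concentration, $\max_i\norm{b_i}\le2\sqrt q$ except with probability $m\e^{-q/2}\le1/m$. For large $m$, these three probabilities sum to at most $0.01$.

Outside the exceptional events, $\max_i\ip v{b_i}\ge s\norm v$ for all $v\in E$. Then \eqref{eq:w} gives $s\norm{w-u}\le4\epsilon\sqrt q$. The claim follows because $\norm u=1\le2\epsilon\sqrt{q/\log m}$.
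\end{proof}

The second lemma will show that most of the scalar product $\ip wu$ comes from a subspace of dimension $\OO(\sigma d^2)$ that does not depend on $u$. Counting the entries of $Y$ would only give dimension $d^2$.

\begin{lem}\label{lem:subspace}
There is an absolute constant $K$ such that for every $N>0$ there is a subspace $V\subseteq F$ with $\dim V\le N$, determined by $\Psi$ and $j$, with the following property. With probability at least $1/2$, there is a feasible point satisfying
\begin{equation}\label{eq:subspace}
\ip wu\le K\sqrt{\sigma d},\qquad\ip w{u-P_Vu}\le K\sqrt\sigma\Big(1+\frac d{\sqrt N}\Big).
\end{equation}
\end{lem}
\begin{proof}
In both cases we write $Q=P_F-P_V$, and we use that $\norm g^2\ge q/2$ with probability at least $0.99$.

\emph{Case (a).} Let $T=\Psi(\id)$. Positivity gives $-\norm B_\infty T\le\Psi(B)\le\norm B_\infty T$, so every $\Psi(B)$ vanishes on the kernel of $T$. Define $\tilde\Psi(B)=T^{-1/2}\Psi(B)T^{-1/2}$, with the inverse taken on the range of $T$. This map is positive, $\tilde\Psi(\id)\le\id$, and $\Psi(B)=T^{1/2}\tilde\Psi(B)T^{1/2}$. By \eqref{eq:Z}, $\Tr(TY)=\Tr Z\le2\sigma D\le6\sigma q$. Since $Z\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:Z} give, for all $v\in F$,
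\begin{equation}\label{eq:cs}
\ip wv^2=4(e_j^TZv)^2\le4v^TZv\le24\sigma q\,\norm{\tilde\Psi(vv^T)}_\infty .
\end{equation}
We have $\E_u\Tr\tilde\Psi(uu^T)=\Tr\tilde\Psi(P_F)/q\le d/q$. By Markov's inequality and \eqref{eq:cs}, the first bound in \eqref{eq:subspace} holds for all feasible points with probability at least $0.99$.

The matrix $W=P_F\tilde\Psi^*(\id)P_F\ge0$ has trace at most $d$. Let $V$ be spanned by its eigenvectors with eigenvalue above $d/N$, so that $\dim V\le N$. For a unit vector $z$, put $H_z=Q\tilde\Psi^*(zz^T)Q$. Then
\[
0\le H_z\le QWQ\le\frac dN\id,\qquad\Tr H_z=z^T\tilde\Psi(Q)z\le1,
\]
and hence $\norm{H_z}_2^2\le d/N$. Lemma~\ref{lem:subgamma} with $t=8d$ shows that
\[
z^T\tilde\Psi(Qgg^TQ)z=g^TH_zg\le2+24d^2/N
\]
except with probability $\e^{-8d}$. We apply this to the net in \eqref{eq:net}, noting that $9^d\e^{-8d}<0.01$. Together with $\norm g^2\ge q/2$, this gives $\norm{\tilde\Psi(Quu^TQ)}_\infty\le(8+96d^2/N)/q$. The second bound now follows from \eqref{eq:cs}. Including the event of infeasibility, the total failure probability is at most $0.13$.

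\emph{Case (b).} Define $\Gamma_l:F\to\M_d^\sym$ by $\Gamma_l(v)=\Psi(C_l(v))$, and let $s_l$ be the sum of the squared singular values of this linear map. We first bound $s_j$ by testing $\Psi$ on a Gaussian objective. Let $A=\sum_{l=1}^nC_l(h_l)$ with new independent standard Gaussian vectors $h_l\in F$. This matrix has rank at most $2n$, and $\norm A_\infty\le3\sqrt q$ with probability at least $0.99$. Apply \eqref{eq:mainb} to the objectives $A$ and $-A$, with all $B_i=0$ and $\gamma_i=0$. With probability at least $0.79$ we obtain
\[
\norm{\Psi(A)}_\infty\le2\norm A_\infty+\epsilon\norm A_p\le6\sqrt q\,(1+\epsilon n^{1/p}).
\]
Moreover, $(1+\epsilon n^{1/p})^2\le12\sigma n$. Indeed, for $p\le2$ the left-hand side is at most $4$ and $\sigma n\ge1/2$. For $p>2$ it is at most $2+2\epsilon^2D^{2/p}\le4\sigma D$, and $D\le3n$. Thus $\norm{\Psi(A)}_2^2\le432\,\sigma nqd$ on this event.

Given $\Psi$, the matrix $\Psi(A)$ is a centered Gaussian vector with expected squared norm $\sum_ls_l$. If $\xi$ is a centered Gaussian vector whose covariance has eigenvalues $\omega_i$ with sum $1$, then for $t>0$
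\[
\Prob[\norm\xi^2\le t]\le\sqrt\e\;\E\,\e^{-\norm\xi^2/(2t)}=\sqrt\e\prod_i(1+\omega_i/t)^{-1/2}\le\sqrt{\e t}.
\]
Hence $\sum_ls_l\le10^5\norm{\Psi(A)}_2^2$ with probability at least $0.99$. By Markov's inequality, $s_j\le\frac{100}n\sum_ls_l$ with probability at least $0.99$. Altogether,
\begin{equation}\label{eq:sj}
s_j\le K_1\sigma qd
\end{equation}
with probability at least $0.77$, for an absolute constant $K_1$.

A feasible point has $\Tr Y\le1$, so $\ip wv=\Tr(\Gamma_j(v)Y)\le\norm{\Gamma_j(v)}_\infty$ for $v\in F$. Since $\E_u\norm{\Gamma_j(u)}_2^2=s_j/q$, we have $\norm{\Gamma_j(u)}_\infty\le10\sqrt{s_j/q}$ with probability at least $0.99$. With \eqref{eq:sj}, this is the first bound in \eqref{eq:subspace}.

Let $V$ be spanned by the eigenvectors of $\Gamma_j^*\Gamma_j$ with eigenvalue above $s_j/N$, so that $\dim V\le N$. Given $\Psi$ and $j$, for each unit vector $z$ the variable $z^T\Gamma_j(Qg)z$ is centered Gaussian with variance $\norm{Q\Gamma_j^*(zz^T)}^2\le s_j/N$. By \eqref{eq:net},
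\[
\norm{\Gamma_j(Qg)}_\infty\le8\sqrt{ds_j/N}
\]
except with probability $2\cdot9^d\e^{-8d}<0.01$. With \eqref{eq:sj} and $\norm g^2\ge q/2$, this gives the second bound. Including the event of infeasibility, the total failure probability is at most $0.23+0.1+0.03<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $M=\epsilon^{-2}\log m\le D$ and $\Delta=\Delta(\kappa,\log m)=1/\kappa+\sqrt{M/\kappa}$. By \eqref{eq:w} and the first bound in \eqref{eq:subspace}, we have $K\sqrt{\sigma d}\ge1/2$, that is,
\[
d\ge\frac{\min\{D,1/\kappa\}}{4K^2}.
\]
If $1/\kappa\ge M$, then $\Delta\le2/\kappa$ and we are done.

Otherwise $\sigma=\kappa$ and $\Delta\le2\sqrt{M/\kappa}\le2M$, so we may assume $d\le M$. Apply Lemma~\ref{lem:subspace} with $N=16K^2\kappa d^2$. As $V$ is independent of $u$, Markov's inequality gives $\norm{P_Vu}^2\le100N/q$ with probability at least $0.99$. With positive probability, this event and those of Lemmas~\ref{lem:short} and~\ref{lem:subspace} occur together. For small $\epsilon_0$ we then get
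\[
\frac12\le1-2\epsilon-K\sqrt\kappa-\frac14\le\ip w{P_Vu}\le18\epsilon\sqrt{\frac q{\log m}}\cdot40Kd\sqrt{\frac\kappa q}.
\]
Therefore $d\ge\sqrt{M/\kappa}/(1440K)\ge\Delta/(2880K)$.
\end{proof}

Part (b) uses the trace bound on the right-hand side of \eqref{eq:mainb}, although any constant multiple of $\eta$ would do in place of $2\eta$. We do not know whether maps that are not positive can do better when this bound is dropped. We also leave open the optimal dimension for few constraints and for very small $\delta$.

\section{Running time and storage}\label{sec:complexity}

We finish with the cost of the reduction. We assume that $\eta$ and the Schatten norms of the data are given, and that each data matrix has at most $z$ nonzero entries.

\begin{prop}\label{prop:cost}
Use $\Phi_+$ with $p=1$ or $\Phi_0$ with $1\le p\le2$, with the parameters chosen before \eqref{eq:dim}. The sketched SDP has $\OO(m\epsilon^{-2-p}L)$ entries and can be formed with $\OO(m\epsilon^{-2}L(z+dD))$ arithmetic operations.
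\end{prop}
\begin{proof}
There are $m+1$ matrices with $d^2$ entries each. A product $G_aBG_a^T$ costs $\OO(dz+d^2D)$ operations, and $rd=\OO(\epsilon^{-2}L)$.
\end{proof}

For $p=1$, the size of the sketched problem thus drops from $\OO(m\epsilon^{-4}\log^2(k/\delta))$ in \cite{BF19} to $\OO(m\epsilon^{-3}\log(2m/\delta))$. In this case, we can also keep the speed of sparse JLTs. Let $X^*$ attain $\alpha(0,\eta)$, and let $k\ge m+1$ bound the sum of the ranks of $X^*,A,B_1,\dots,B_m$. Kane and Nelson \cite{KN14} construct a random $S\in\M_{D',D}$ with $D'=\OO(\epsilon^{-2}\log(k/\delta))$ rows and $s=\OO(\epsilon^{-1}\log(k/\delta))$ nonzero entries per column. With probability at least $1-\delta$, it preserves all scalar products among $k$ given unit vectors up to $\epsilon$.

\begin{prop}
Let $p=1$ and let $\Phi_+$ be an admissible sketch of $\M_{D'}^\sym$, independent of $S$ and with the parameters chosen before \eqref{eq:dim}. Then $\Psi(B)=\Phi_+(SBS^T)$ satisfies \eqref{eq:maina} with $7\epsilon$ in place of $\epsilon$, with probability at least $1-2\delta$. The sketched SDP can be formed with $\OO(ms(z+DD')+m\epsilon^{-6}\log^3(k/\delta))$ operations.
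\end{prop}
\begin{proof}
Apply the property of $S$ to the unit eigenvectors with nonzero eigenvalue in spectral decompositions of $X^*$ and the data. Their squared scalar products are then preserved up to $3\epsilon$. As in \cite[Lemma 3.1]{BF19}, each data matrix $B$ therefore satisfies
\[
|\Tr(SBS^TSX^*S^T)-\Tr(BX^*)|\le3\epsilon\eta\norm B_1 .
\]
On the same event, $\norm{SBS^T}_1\le2\norm B_1$ and $\Tr(SX^*S^T)\le2\eta$. By Proposition~\ref{prop:hs}, the map $\Phi_+$ adds an error of at most $4\epsilon\eta\norm B_1$, except with probability $\delta$. Since $\Psi$ is positive, we conclude as in Theorem~\ref{thm:main}(a). Computing $SBS^T$ costs $\OO(s(z+DD'))$ operations, and Proposition~\ref{prop:cost} in dimension $D'$ gives the second term.
\end{proof}

The first term is the cost of the sketch in \cite{BF19}. Passing from there to the optimal dimension thus takes an amount of work that depends on $D$ only through $\log k$.

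\end{document}
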